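# Total Variation Denoising on Arbitrary Graphs – Balanced Cuts and the Exact Gap to the Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation denoising is known to be minimax optimal, exactly or up to logarithms, on paths, grids and some other special graphs. We determine how far from optimal it can be on an arbitrary weighted graph with $n$ vertices. If the minimax risk is at least $\log n$ times the noise variance, a data-driven choice of the regularization parameter loses at most a factor of order $\sqrt{\log n}$, and on a family of unweighted planar graphs every choice loses this factor. We also give matching bounds for all smaller values of the minimax risk.

## 1 Introduction

A basic task in learning on graphs is to recover a function on the vertices from noisy values. Let $(V,E)$ be an undirected graph with $n$ vertices and nonnegative weights $w_{ij}$. One observes $y=f+\xi$ with $\xi\sim N(0,I)$; any other known noise level reduces to this one by scaling. Total variation denoising [21], also called the fused lasso [23], returns
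$$
\hat f_\beta(y)=\mathop{\rm arg\,min}_{h\in\mathbb R^V}\ \tfrac12\|y-h\|^2+\beta\,\mathrm{TV}(h),\qquad \mathrm{TV}(h)=\tfrac12\sum_{i,j}w_{ij}|h_i-h_j| ,
$$
where $\|\cdot\|$ is the Euclidean norm. Its natural benchmark is the minimax risk
$$
R^*(t)=\inf_{\tilde f}\ \sup_{\mathrm{TV}(f)\le t}\mathbb E\|\tilde f(y)-f\|^2 .
$$

On the path the estimator is rate optimal [10, 18]. On grids it is optimal up to logarithms, by the upper bounds of [12], which improve those of [24], and the lower bounds of [22]. See [25] for recent work on the planar grid, and [6] for a pointwise description of the estimator on graphs.

For general graphs there are upper bounds in terms of the pseudoinverse of the incidence matrix [12, 24]. There is also the bound $n^{1/3}t^{2/3}$ of [19], which holds on connected unweighted graphs and is optimal on trees of bounded degree. None of these bounds comes with a matching lower bound on every graph, and minimax theory on general graphs is left as an open problem in [22]. The following theorem determines the worst possible risk of the estimator in terms of the minimax risk.

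**Theorem 1.** *There are universal constants $c,C>0$ with the following properties. Let $1\le r\le n$ and put*
$$
\ell=\log(en/r),\qquad B(n,r)=r\sqrt{\ell}+\sqrt r\,\ell .
$$

1. *For every weighted graph with at most $n$ vertices and every $t>0$ with $R^*(t)\le r$,*
$$\sup_{\mathrm{TV}(f)\le t}\mathbb E\|\hat f_\beta(y)-f\|^2\le C\,B(n,r).$$
*This holds for a suitable deterministic $\beta$, and also for a data-driven $\beta$ which uses neither $t$ nor $r$.*
2. *There are a weighted graph with at most $n$ vertices, a radius $t$ with $R^*(t)\le Cr$, and a signal with $\mathrm{TV}(f)\le t$ such that*
$$\mathbb E\inf_{\beta\ge0}\|\hat f_\beta(y)-f\|^2\ge c\,B(n,r).$$
3. *For infinitely many $n$ there are a connected unweighted planar graph with $n$ vertices, a radius $t\asymp\sqrt n$, and a signal with $\mathrm{TV}(f)\le t$ such that*
$$R^*(t)\le Ct\sqrt{\log n},\qquad \mathbb E\inf_{\beta\ge0}\|\hat f_\beta(y)-f\|^2\ge c\,t\log n .$$

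Thus for $r\ge\log(en)$ the worst ratio to the minimax risk has the exact order $\sqrt{\log(en/r)}$. The lower bounds have the infimum inside the expectation, so they apply to every tuning rule.

Section 2 bounds the minimax risk from below by multiway balanced cuts. In Section 3 we prove the main tool: an odd Lipschitz function of Gaussian noise can have a large norm only if it has a large total variation. Section 4 applies this to the denoiser itself and obtains a risk bound in terms of the same cuts. Section 5 contains the lower bounds. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## 2 Balanced Graph Cuts and the Minimax Risk

For disjoint $A,A'\subset V$ let $w(A,A')=\sum_{i\in A,j\in A'}w_{ij}$. We write $\mathrm{cut}(A)=w(A,V\setminus A)$ and $\mathbf e_A=\mathbf 1_A/\sqrt{|A|}$.

**Definition 1.** For $1\le k\le n$ let
$$
\rho_k=\min_{A_1,\dots,A_k}\ \max_{i}\frac{\mathrm{cut}(A_i)}{\sqrt{|A_i|}},\qquad \Lambda_k=\sum_{j=k+1}^n\frac1{j\,\rho_j}\in[0,\infty],
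$$
where the minimum is over pairwise disjoint nonempty sets.

We have $0=\rho_1\le\dots\le\rho_n$ and $\Lambda_n=0$.

To pass from sets to functions we use the maximality of the Lovász extension among convex one-homogeneous extensions [13, Sect. 4.1]. It is closely related to the exact relaxations of balanced cuts in [11]. We need the following form.

**Lemma 1.** *Let $\gamma\in\mathbb R_+^V$ and $J(h)=\mathrm{TV}(h)+\sum_v\gamma_v|h_v|$. Then*
$$
J(h)=\int_0^\infty\big(J(\mathbf 1_{\{h>s\}})+J(\mathbf 1_{\{h<-s\}})\big)\,ds. \tag{1}
$$
*If a seminorm $N$ satisfies $N(\mathbf 1_A)\le J(\mathbf 1_A)$ for all $A\subset V$, then $N\le J$ on $\mathbb R^V$.*

*Proof.* Identity (1) holds for each term $|h_i-h_j|$ and $|h_v|$ separately. The second claim follows from the triangle inequality, applied to $h=\int_0^\infty(\mathbf 1_{\{h>s\}}-\mathbf 1_{\{h<-s\}})\,ds$. ∎

By [3, Proposition 5], restated in [22, Lemma 8], there is a universal $c_0\in(0,1]$ such that for $k\ge2$ the minimax risk over the $\ell_1$-ball of radius $a$ in $\mathbb R^k$, under standard Gaussian noise, is at least $c_0\psi_k(a)$. Here
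$$
\psi_k(a)=\min\Big\{k,\ a\sqrt{\log(e+k/a)},\ a^2\Big\},\qquad \psi_k(\infty)=k .
$$

**Lemma 2.** *Let $t>0$ and let $m\ge R^*(t)/c_0$ be a positive integer. Then for $m<j\le n$ we have $\rho_j>0$ and*
$$
\frac t{\rho_j}\le\sqrt m+\frac m{\sqrt{\log(e+j/m)}} .
$$

*Proof.* Let $A_1,\dots,A_j$ attain $\rho_j$, and put $a=t/\rho_j\in(0,\infty]$. The vectors $\mathbf e_{A_i}$ are orthonormal and $\mathrm{TV}(\sum_i\theta_i\mathbf e_{A_i})\le\rho_j\|\theta\|_1$. Hence the parameter set contains an isometric copy of the $\ell_1$-ball of radius $a$ in $\mathbb R^j$, and $\psi_j(a)\le m<j$.

It follows that $a^2\le m$ or $a\sqrt{\log(e+j/a)}\le m$. In the second case $a\le m$, so $j/a$ may be replaced by $j/m$. ∎

## 3 Total Variation of Lipschitz Functions of Gaussian Noise

The aim of this section is the following inequality.

**Theorem 2.** *There is a universal $C_1\ge1$ such that for every weighted graph, every $1\le k<n$ with $\rho_{k+1}>0$, and every odd $1$-Lipschitz map $g:\mathbb R^V\to\mathbb R^V$,*
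$$
\mathbb E\|g(\xi)\|^2\le C_1\Big(k+\frac{\mathbb E\,\mathrm{TV}(g(\xi))}{\rho_{k+1}}\Big).
$$

The statement is invariant under scaling of the weights. In Lemmas 3–5 we assume $\rho_{k+1}>1$.

### 3.1 Removing the sparse cuts

We first add vertex weights so that an isoperimetric inequality holds for all sets. The construction is a variant of the decomposition into well-connected pieces in [14].

**Lemma 3.** *There is a family $\mathcal P$ of at most $k$ disjoint nonempty sets with the following property. Put $\gamma_v=|P|^{-1/2}$ for $v\in P\in\mathcal P$ and $\gamma_v=0$ elsewhere, and define $J$ as in Lemma 1. Then for all $A\subset V$ and $h\in\mathbb R^V$,*
$$
J(\mathbf 1_A)\ge\tfrac19\sqrt{|A|},\qquad J(h)\le7\,\mathrm{TV}(h)+\sum_{P\in\mathcal P}|\langle h,\mathbf e_P\rangle| . \tag{2}
$$

*Proof.* Let $\mathcal P$ minimize $\sum_{P}\big(\mathrm{cut}(P)-\sqrt{|P|}\big)$ over all families of disjoint nonempty sets, including the empty family. Deleting a member cannot lower this sum, so $\mathrm{cut}(P)\le\sqrt{|P|}$ for all $P\in\mathcal P$. Since $\rho_{k+1}>1$, there are at most $k$ members.

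Let $S\subset P$ with $|S|\le|P|/2$. Splitting $P$ into $S$ and $P\setminus S$ cannot lower the sum either, and $\sqrt{|P|}-\sqrt{|P|-|S|}\le\frac12\sqrt{|S|}$. Therefore
$$
\sqrt{|S|}\le4\,w(S,P\setminus S). \tag{3}
$$

Fix $A$, and put $A_0=A\setminus\bigcup\mathcal P$ and $a_P=|A\cap P|$. We claim that
$$
\mathrm{cut}(A_0)+\sum_P\mathrm{cut}(P\setminus A)\le\mathrm{cut}(A)+\sum_P\mathrm{cut}(P).
$$
This is checked edge by edge.

- An edge with no endpoint in $A$ is counted equally on both sides.
- An edge inside $A$ is counted on the left at most once, and only if it joins $A_0$ to some $P$. In that case it leaves $P$.
- An edge with one endpoint in $A$ is counted in $\mathrm{cut}(A)$. It is counted twice on the left only if it joins $A_0$ to some $P$, and then it also leaves $P$.

Comparing $\mathcal P$ with the family of nonempty sets among $A_0$ and the $P\setminus A$ now gives $\sqrt{|A_0|}\le\mathrm{cut}(A)+\sum_P\sqrt{a_P}$. We apply (3) to the members with $a_P\le|P|/2$ and get
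$$
\sqrt{|A|}\le\mathrm{cut}(A)+2\sum_P\sqrt{a_P}\le9\,\mathrm{cut}(A)+2\!\!\sum_{P:\,a_P>|P|/2}\!\!\sqrt{|P|}\le9\,\mathrm{cut}(A)+4\sum_{v\in A}\gamma_v .
$$
This proves the first inequality in (2).

For the second, let $\bar h_P$ be the mean of $h$ on $P$, and let $N(h)=\sum_P|P|^{-1/2}\sum_{v\in P}|h_v-\bar h_P|$. With $b_P=\min\{a_P,|P|-a_P\}$, inequality (3) gives
$$
N(\mathbf 1_A)\le\sum_P\frac{2b_P}{\sqrt{|P|}}\le\sum_P\sqrt{2b_P}\le6\,\mathrm{cut}(A).
$$
Thus $N\le6\,\mathrm{TV}$ by Lemma 1. Finally, $\sum_v\gamma_v|h_v|\le N(h)+\sum_P|\langle h,\mathbf e_P\rangle|$. ∎

### 3.2 Averaging operators

Next we construct a substitute for averaging over squares of side $1/u$ in the plane. The proof combines the minimax argument used for oblivious routing in [20], region growing [17], and the selection of centers in [5].

**Lemma 4.** *For every $u>0$ there is a symmetric matrix $K_u$ with entries in $[0,u^2]$ and row sums at most one such that*
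$$
\|h-K_uh\|_1\le\frac{4608}{u}\,J(h)\qquad\text{for all }h\in\mathbb R^V .
$$
*In particular, each row of $K_u$ has Euclidean norm at most $\min\{u,1\}$.*

*Proof.* Consider families $\mathcal C$ of disjoint subsets of $V$, each with at least $u^{-2}$ elements. The empty family is allowed. Let $\Pi_{\mathcal C}$ replace a function by its mean on each member of $\mathcal C$ and by zero elsewhere. We take $K_u$ to be a convex combination of the $\Pi_{\mathcal C}$, so that the conditions on entries and row sums hold.

By Lemma 1 it suffices to prove the inequality for indicator functions. By the minimax theorem for finite games, it then suffices to find, for each probability vector $(\alpha_A)_{A\ne\emptyset}$, one family with
$$
\sum_A\alpha_A\frac{\|\mathbf 1_A-\Pi_{\mathcal C}\mathbf 1_A\|_1}{J(\mathbf 1_A)}\le\frac{4608}u. \tag{4}
$$

Add a point $o$ which belongs to no $A$, and define a pseudometric on $V\cup\{o\}$ by
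$$
d(x,x')=\sum_A\alpha_A\frac{|\mathbf 1_A(x)-\mathbf 1_A(x')|}{J(\mathbf 1_A)} .
$$
It satisfies
$$
\tfrac12\sum_{i,j}w_{ij}\,d(i,j)+\sum_v\gamma_v\,d(v,o)=1 . \tag{5}
$$
Let $q_u(v)$ be the least radius for which the closed ball around $v$ contains $o$ or contains at least $u^{-2}$ vertices. Put $S(u)=\sum_{v\in V}q_u(v)$.

*Step 1: $S(u)\le1152/u$ for all $u>0$.* Let $X=\{v\in V:q_u(v)>4q_{8u}(v)\}$. Repeatedly select a remaining $a\in X$ with the largest $q_u(a)$, and remove all $v\in X$ with $d(a,v)<q_u(a)$. Each selection removes fewer than $u^{-2}$ vertices. Hence
$$\sum_{v\in X}q_u(v)\le u^{-2}\sum_{a\text{ selected}}q_u(a).$$

Two selected points satisfy $d(a,a')\ge\max\{q_u(a),q_u(a')\}$. The functions $h_a=\big(q_u(a)/2-d(a,\cdot)\big)_+$ therefore have disjoint supports. They are $1$-Lipschitz for $d$ and vanish at $o$. Thus $\sum_a|h_a(x)-h_a(x')|\le2d(x,x')$, and (5) gives $\sum_aJ(h_a)\le2$.

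A ball around $a$ with radius between $q_u(a)/4$ and $q_u(a)/2$ does not contain $o$. Its radius exceeds $q_{8u}(a)$, so it has at least $(8u)^{-2}$ vertices. By (1) and (2),
$$J(h_a)\ge\frac{q_u(a)}4\cdot\frac1{72u}.$$
Hence $\sum_aq_u(a)\le576u$, and
$$S(u)\le4S(8u)+576/u .$$
Since $S(u)=0$ for $u\ge1$, the claim follows by induction.

*Step 2: construction of $\mathcal C$.* Make $o$ a center, with $q_u(o)=0$. Go through $V$ in order of increasing $q_u$, and make $v$ a center if its distance to every earlier center exceeds $2q_u(v)$. Assign every $v\in V$ to a nearest center $z(v)$, so that $d(v,z(v))\le2q_u(v)$.

Distinct centers satisfy $d(z,z')>2\max\{q_u(z),q_u(z')\}$. For a center $z\ne o$, the closed ball of radius $q_u(z)$ thus avoids $o$ and is assigned entirely to $z$. So the cell of $z$ has at least $u^{-2}$ vertices. Let $\mathcal C$ consist of the cells of all centers other than $o$.

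A vertex $v$ assigned to $o$ contributes $d(v,o)$ to the left side of (4). Any other $v$ contributes at most its average distance to the vertices of its cell. By the triangle inequality the total is at most $2\sum_vd(v,z(v))\le4S(u)$, which proves (4). ∎

### 3.3 Interpolation and Gaussian isoperimetry

From now on, sums over $u$ range over $\{2^i:i\in\mathbb Z\}$. For $a\ge1$ let
$$
H_a(h)=\sum_u u\,\big\|(|K_uh|-au)_+\big\|_1 .
$$
By Jensen's inequality, $(|K_uh|-u)_+\le K_u(|h|-u)_+$ entrywise. Since $K_u$ is an $\ell_1$-contraction,
$$
H_a(h)\le H_1(h)\le\sum_v|h_v|\sum_{u<|h_v|}u\le2\|h\|^2 . \tag{6}
$$

The next lemma is a graph version of the improved Sobolev inequality of [7]. Given Lemma 4, it follows by the truncation argument of Ledoux [16].

**Lemma 5.** *There is a universal $C_2$ such that $\|h\|^2\le C_2J(h)+512\,H_5(h)$ for all $h\in\mathbb R^V$.*

*Proof.* Let $M=2^{10}$, and let $T_ah$ be $h$ clipped to $[-a,a]$. Write $h=T_uh+h^u+\tilde h^u$, where $h^u=T_{Mu}h-T_uh$ and $\tilde h^u=h-T_{Mu}h$. Then
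$$|K_uh^u|\le6u+(|K_uh|-5u)_++K_u|\tilde h^u| .$$
Wherever $|h|\ge8u$ we have $|h^u|\ge7u$. Hence, entrywise,
$$
u\,\mathbf 1_{\{|h|\ge8u\}}\le|h^u-K_uh^u|+(|K_uh|-5u)_++K_u|\tilde h^u| .
$$

Multiply by $u$ and sum over all vertices and all $u$. The left side gives at least $\|h\|^2/256$. By Lemma 4 and (1), the first term on the right gives at most $4608\sum_uJ(h^u)=46080\,J(h)$. The second gives $H_5(h)$. The third gives at most $\sum_v|h_v|\sum_{u<|h_v|/M}u\le\|h\|^2/512$, which can be moved to the left. ∎

We use three standard facts about the Gaussian measure [4, 15]. Let $Q$ be the upper tail function of $N(0,1)$.

- *Isoperimetry.* If a closed set has measure $1-Q(z)$, then its closed $a$-neighborhood has measure at least $1-Q(z+a)$.
- *Variance.* A real $1$-Lipschitz function of $\xi$ has variance at most one.
- *Concentration.* Such a function exceeds its mean by more than $x\ge0$ with probability at most $e^{-x^2/2}$.

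*Proof of Theorem 2.* Scale the weights so that $\rho_{k+1}=2$. Fix $u$ and $v$, and let $X=(K_ug(\xi))_v$. This is an odd $u$-Lipschitz function of $\xi$. For $s\ge0$ we can thus write $\mathbb P(X>s)=Q(z)$ with $z\in[0,\infty]$. Isoperimetry gives
$$
\mathbb P(X>s+4u)\le Q(z+4)\le e^{-8}Q(z)=e^{-8}\,\mathbb P(X>s).
$$
The same holds for $-X$. Integration over $s\ge u$ yields
$$\mathbb E(|X|-5u)_+\le e^{-8}\,\mathbb E(|X|-u)_+ .$$

This is a relative tail bound, so it can be summed over all vertices and scales without a logarithmic loss. With (6) we obtain
$$
512\,\mathbb EH_5(g(\xi))\le1024\,e^{-8}\,\mathbb E\|g(\xi)\|^2\le\tfrac12\,\mathbb E\|g(\xi)\|^2<\infty .
$$
Lemma 5 now gives $\mathbb E\|g(\xi)\|^2\le2C_2\,\mathbb EJ(g(\xi))$. Each $\langle g(\xi),\mathbf e_P\rangle$ has mean zero and variance at most one. Hence (2) gives $\mathbb EJ(g(\xi))\le7\,\mathbb E\,\mathrm{TV}(g(\xi))+k$. ∎

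## 4 Risk Bounds for Total Variation Denoising

### 4.1 Denoising pure noise

The map $\hat f_\beta$ is the proximal map of an even convex function, so it is odd and $1$-Lipschitz. Let
$$
Z_\beta=\|\hat f_\beta(\xi)\|,\qquad\delta(\beta)=\mathbb EZ_\beta^2 .
$$
Then $\delta(\beta)$ is the mean squared distance from $\xi$ to $\beta\,\partial\mathrm{TV}(0)$, a standard quantity in the analysis of convex regularizers [1].

The optimality condition is $\xi-\hat f_\beta(\xi)\in\beta\,\partial\mathrm{TV}(\hat f_\beta(\xi))$. Together with the one-homogeneity of TV it gives
$$
\tfrac12Z_\beta^2=\max_h\Big(\langle\xi,h\rangle-\tfrac12\|h\|^2-\beta\,\mathrm{TV}(h)\Big), \tag{7}
$$
with the maximum attained at $\hat f_\beta(\xi)$, and
$$
\langle\xi,h\rangle\le\beta\,\mathrm{TV}(h)+Z_\beta\|h\|\qquad\text{for all }h. \tag{8}
$$
By (7), $Z_\beta$ and $\delta(\beta)$ are continuous and nonincreasing in $\beta$, and $\delta(0)=n$.

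**Proposition 1.** *If $\beta\ge4C_1\Lambda_k$, then $\delta(\beta)\le4C_1k$.*

*Proof.* We may assume $2k<n$. Let $k\le m<n$, $\beta'\ge0$ and $\beta''=\beta'+2C_1/\rho_{m+1}$. Inserting $h=\hat f_{\beta''}(\xi)$ into (7) at the parameter $\beta'$ gives
$$
\delta(\beta')\ge\delta(\beta'')+2(\beta''-\beta')\,\mathbb E\,\mathrm{TV}(\hat f_{\beta''}(\xi)).
$$
Theorem 2 with $g=\hat f_{\beta''}$ then yields $\delta(\beta'')\le C_1m+\delta(\beta')/4$. In particular,
$$
\delta(\beta')\le4C_1m\quad\Longrightarrow\quad\delta(\beta'')\le2C_1m .
$$

Let $I$ be the largest integer with $2^Ik<n$. Start from $\beta'=0$ and apply this implication with $m=2^Ik,2^{I-1}k,\dots,2k$. We arrive at a parameter with $\delta\le4C_1k$. This parameter is at most $4C_1\Lambda_k$, because
$$\frac1{\rho_{m+1}}\le2\sum_{m/2<j\le m}\frac1{j\rho_j}. \qquad ∎$$

### 4.2 Choice of the regularization parameter

The following rule is an instance of penalized model selection [3]. It does not require the numbers $\rho_j$. For $1\le k\le n$ let $\beta_k$ be the least $\beta\ge0$ with $\delta(\beta)\le k$, omitting those $k$ for which there is none. These values depend only on the graph and can be estimated by denoising simulated noise. Let $\hat k$ be the least minimizer of
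$$
\min_h\Big(\tfrac12\|y-h\|^2+\beta_k\mathrm{TV}(h)\Big)+4k ,
$$
and put $\hat\beta=\beta_{\hat k}$.

**Theorem 3.** *For every weighted graph, every $f\in\mathbb R^V$ and every $k$ with $\Lambda_k<\infty$, both choices $\beta=4C_1\Lambda_k$ and $\beta=\hat\beta$ satisfy*
$$
\mathbb E\|\hat f_\beta(y)-f\|^2\lesssim k+\mathrm{TV}(f)\sum_{j=k+1}^n\frac1{j\rho_j}.
$$

*Proof.* Write $\hat f$ for the estimate and $h=\hat f-f$. For deterministic $\beta$, we compare the objective at $\hat f$ and at $f$ and use (8):
$$
\tfrac12\|h\|^2\le\langle\xi,h\rangle+\beta\,\mathrm{TV}(f)-\beta\,\mathrm{TV}(\hat f)\le2\beta\,\mathrm{TV}(f)+Z_\beta^2+\tfrac14\|h\|^2 .
$$
The claim follows from Proposition 1.

For $\hat\beta$, let $i=\min\{n,\lceil4C_1k\rceil\}$. By Proposition 1, $\beta_i$ is defined and $\beta_i\le4C_1\Lambda_k$. The definition of $\hat k$ gives
$$
\tfrac12\|h\|^2\le\langle\xi,h\rangle+\beta_i\mathrm{TV}(f)-\beta_{\hat k}\mathrm{TV}(\hat f)+4i-4\hat k .
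$$
Apply (8) with $\beta_m$, where $m=\max\{i,\hat k\}$. Since $\beta_m\le\min\{\beta_i,\beta_{\hat k}\}$ and $m\le i+\hat k$, we obtain
$$
\tfrac14\|h\|^2\le2\beta_i\mathrm{TV}(f)+8i+\sum_j\big(Z_{\beta_j}^2-4j\big)_+ .
$$

The variable $Z_{\beta_j}$ is $1$-Lipschitz in $\xi$ and has mean at most $\sqrt j$. With $Y_j=(Z_{\beta_j}-\sqrt j)_+$, concentration gives
$$\mathbb E(Z_{\beta_j}^2-4j)_+\le2\,\mathbb E(Y_j^2-j)_+\le4e^{-j/2},$$
which is summable in $j$. ∎

*Proof of Theorem 1, part 1.* As $B(n,r)$ increases with $n$, we bound all sums by letting them run up to $n$. Let $m=\lceil r/c_0\rceil$. If $m\ge|V|$, Theorem 3 with $k=|V|$ gives a risk of order at most $r$. Otherwise Lemma 2 gives
$$
t\Lambda_m\le\sqrt m\int_m^n\frac{dx}x+m\int_m^n\frac{dx}{x\sqrt{\log(x/m)}}\le\sqrt m\,\ell+2m\sqrt\ell .
$$
Theorem 3 with $k=m$ completes the proof. ∎

### 4.3 Special cases

If the cuts grow regularly, there is no logarithmic loss. Suppose that the graph is connected and $\Lambda_k\le\kappa/\rho_{k+1}$ for all $k<n$. Let $m=\lceil R^*(t)/c_0\rceil$. If $m<n$, Lemma 2 gives $t/\rho_{m+1}\le2m$. Theorem 3 with $k=\min\{m,n\}$ therefore bounds the risk by a universal multiple of $(1+\kappa)R^*(t)$.

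Next suppose that $\mathrm{cut}(A)\ge\eta|A|^\alpha$ for all $1\le|A|\le n/2$, where $\eta>0$ and $0\le\alpha\le\frac12$. The smallest of $j\ge2$ disjoint sets has at most $n/j$ elements, so $\rho_j\ge\eta(j/n)^{1/2-\alpha}$. Up to constants depending on $\alpha$ and $\eta$, Theorem 3 gives for $1\le t\le n$ the risk bounds
$$
t^{\frac2{3-2\alpha}}\,n^{\frac{1-2\alpha}{3-2\alpha}}\quad\text{if }\alpha<\tfrac12,\qquad\qquad t\log(en/t)\quad\text{if }\alpha=\tfrac12 .
$$
The case $\alpha=0$ recovers the rate of [19]. The case $\alpha=\frac12$ extends the rate $t\log n$ of [12] from the planar grid to all graphs with the same isoperimetric inequality.

## 5 Lower Bounds on Diamond Graphs

### 5.1 An upper bound for the minimax risk

We first need a competing estimator. It is analyzed through an interpolation inequality, in the manner of the frame-constrained estimator of [8].

**Lemma 6.** *If $\rho_2\ge1$, then $R^*(t)\le1+t^2$, and $R^*(t)\lesssim\lambda t+\lambda+ne^{-\lambda^2}$ for every $\lambda\ge1$.*

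*Proof.* Let $N(h)$ be the distance from $h$ to the constant functions. Then
$$N(\mathbf 1_A)\le\min\{|A|,n-|A|\}^{1/2}\le\mathrm{cut}(A),$$
so $N\le\mathrm{TV}$ by Lemma 1. Hence the sample mean has risk at most $1+t^2$.

For the second bound, apply Lemmas 3–5 with $k=1$ to the graph with doubled weights. Put $F(h)=H_2(h)+\sum_{P\in\mathcal P}|\langle h,\mathbf e_P\rangle|$, where $|\mathcal P|\le1$. Since $H_5(h-h')\le H_2(h)+H_2(h')$, we get
$$
\|h-h'\|^2\lesssim\mathrm{TV}(h-h')+F(h)+F(h'). \tag{9}
$$
Let $\tilde f$ minimize $F((y-\tilde f)/\lambda)$ subject to $\mathrm{TV}(\tilde f)\le t$. The function $F$ is finite and convex, and by (9) it is coercive on the constraint set. So minimizers exist, and we take the one of least norm.

The true signal is feasible. Hence (9) with $h=\xi/\lambda$ and $h'=(y-\tilde f)/\lambda$ gives
$$\|\tilde f-f\|^2\lesssim\lambda t+\lambda^2F(\xi/\lambda).$$
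The entries of $K_u\xi$ are centered Gaussian with standard deviation at most $\min\{u,1\}$. Also $\mathbb E(|\zeta|-x)_+\le e^{-x^2/2}$ for $\zeta\sim N(0,1)$ and $x\ge0$. Therefore
$$
\lambda^2\,\mathbb EF(\xi/\lambda)\le\lambda+\lambda n\Big(\sum_{u\le1}u^2e^{-2\lambda^2}+\sum_{u>1}ue^{-2\lambda^2u^2}\Big)\lesssim\lambda+ne^{-\lambda^2}. \qquad ∎
$$

### 5.2 Cuts in diamond graphs

The diamond graph $D_0$ is a single edge of weight one. Its endpoints, the *terminals*, are called source and sink. To obtain $D_j$, join a source and a sink by two disjoint paths of length two, called *branches*, and replace each of the four edges by a copy of $D_{j-1}$. The inner vertices of the two branches are the *middle vertices*. All vertices other than the terminals are *interior*.

The following facts hold by induction.

- $D_j$ is connected and planar.
- It has $\frac23(4^j-1)$ interior vertices, and thus at most $4^j$ vertices for $j\ge1$.
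- Its terminals have degree $2^j$, and every cut separating them has weight at least $2^j$.
- For $j\le L$, the graph $D_L$ consists of $4^{L-j}$ copies of $D_j$ which meet only in terminals.

Diamond graphs are known to have isoperimetric dimension two [2]. We include the short argument for the version we need.

**Lemma 7.** *For $L\ge1$ the graph $D_L$ satisfies $\rho_2\ge1$.*

*Proof.* Of two disjoint sets, at least one does not contain both terminals. We show that such a set $A$ has $\mathrm{cut}(A)\ge\sqrt{|A|}$. If $A$ contains exactly one terminal, then $\mathrm{cut}(A)\ge2^L\ge\sqrt{|A|}$.

For sets of interior vertices we use induction on $L$, the case $L=0$ being trivial. If $A$ contains a middle vertex, it separates the terminals of two copies of $D_{L-1}$, and again $\mathrm{cut}(A)\ge2^L$. Otherwise we apply the induction hypothesis to the four copies and use the subadditivity of the square root. ∎

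On the planar grid, the maximum of $\sum_{v\in A}\xi_v$ divided by the perimeter of $A$ has order $(\log n)^{3/4}$, and the lower bound can be proved by improving $A$ scale by scale [9]. On diamond graphs such improvements do not increase the cut, which produces a full logarithm.

**Lemma 8.** *Suppose that the graph has $D_L$ as a connected component. Let $60\le j\le L$ and $b=j/20$. With probability at least $\frac34$,*
$$\|\hat f_\beta(f+\xi)-f\|\ge\|f\|\qquad\text{for all }\beta\le b\text{ and all }f\text{ with }3\|f\|\le b\,2^{L-j}.$$

*Proof.* In $D_j$, consider the sets $A$ of interior vertices for which $A\cup\{\text{source}\}$ has cut exactly $2^j$. They satisfy $|A|\le4^j$ and $\mathrm{cut}(A)\le2^{j+1}$. Let $X$ be the maximum of $\sum_{v\in A}\xi_v$ over these sets, and let $\mu_j=\mathbb EX$. Thus $\mu_0=0$.

Consider one branch, with middle vertex $a$. For its two copies of $D_{j-1}$, ordered from source to sink, let $X_1,X_2$ be the corresponding maxima, and let $T_1,T_2$ be the sums of $\xi$ over the interiors. We can cut the branch in the first copy and collect $X_1$, or in the second and collect $T_1+\xi_a+X_2$. The better choice has expectation
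$$\mu_{j-1}+\tfrac12\,\mathbb E|U|,\qquad U=T_1+\xi_a+X_2-X_1 .$$
Exchanging the noise in the two copies shows that $U'=T_2+\xi_a+X_1-X_2$ has the same law as $U$. The sum $U+U'=T_1+T_2+2\xi_a$ is centered Gaussian with variance at least $4^j/3$. Hence
$$
\mathbb E|U|\ge\tfrac12\,\mathbb E|U+U'|\ge\frac{2^j}{\sqrt{6\pi}}\ge\frac{2^j}5 .
$$
Adding the two branches gives $\mu_j\ge2\mu_{j-1}+2^j/5$, so $\mu_j\ge j2^j/5$.

Now take a maximizing set in each of the $4^{L-j}$ copies of $D_j$ in $D_L$. These sets are disjoint. Insert a nonnegative combination of their indicator functions into (7) and optimize the coefficients. This gives
$$Z_b^2\ge\sum_{\text{copies}}\big(2^{-j}X-2b\big)_+^2 ,$$
and Jensen's inequality yields $\delta(b)\ge4^{L-j}(2b)^2$.

As $\operatorname{Var}Z_b\le1$, we have $\mathbb EZ_b\ge2b\,2^{L-j}-1$. By Chebyshev's inequality and $b\ge3$, the event $Z_b\ge b\,2^{L-j}$ has probability at least $\frac34$. On this event, for $\beta\le b$, the Lipschitz property of $\hat f_\beta$ gives
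$$\|\hat f_\beta(f+\xi)-f\|\ge Z_\beta-2\|f\|\ge Z_b-2\|f\|\ge\|f\| . \qquad ∎$$

### 5.3 No choice of the parameter closes the gap

By Lemma 8, small parameters retain too much noise. It remains to exhibit signals which all larger parameters shrink too much.

*Proof of Theorem 1, part 2.* If $n/r$ is bounded by a universal constant, the graph with $\lfloor r\rfloor$ vertices and no edges is an example. So assume that $n/r$ is large. Let $L$ be the largest integer with $4^L\le n/2$, and put
$$
j=\Big\lfloor\log_4\frac n{8r}\Big\rfloor,\qquad b=\frac j{20},\qquad t=\max\Big\{\frac r{\sqrt\ell},\sqrt r\Big\}.
$$
Then $j\le L$, $4^{L-j}\ge r\ge t$, $b\ge9$ and $b\asymp\ell$. The graph consists of $D_L$ and a separate edge $\{p,p'\}$ of weight $\omega=\sqrt{t/(2b)}$.

To bound the minimax risk, estimate $f$ by $y$ at $p$ and $p'$, and use Lemmas 6 and 7 on $D_L$. If $r<\ell$, then $t=\sqrt r$ and the first bound of Lemma 6 applies. If $r\ge\ell$, then $t=r/\sqrt\ell$ and we use the second bound with $\lambda=\sqrt\ell$. In both cases $R^*(t)\lesssim r$.

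Let $f_p=b\omega$, $f_{p'}=-b\omega$, and $f=0$ on $D_L$. Then $\mathrm{TV}(f)=t$ and $\|f\|^2=bt\le b^24^{L-j}/9$, so Lemma 8 applies to $f$.

Suppose that $\xi_p\le\xi_{p'}$ and $\beta>b$, and write $\hat f=\hat f_\beta(y)$. If $\hat f_p>\hat f_{p'}$, the optimality condition would give $\hat f_p-\hat f_{p'}=y_p-y_{p'}-2\beta\omega<0$, a contradiction. Hence $\hat f_p\le\hat f_{p'}$, which implies $\|\hat f-f\|\ge\|f\|$.

The event $\xi_p\le\xi_{p'}$ and the event of Lemma 8 hold together with probability at least $\frac14$. Therefore
$$
\mathbb E\inf_\beta\|\hat f_\beta(y)-f\|^2\ge\frac{bt}4\gtrsim B(n,r). \qquad ∎
$$

*Proof of Theorem 1, part 3.* Take $D_L$ with $L$ large, so that $n\asymp4^L$, and let $t=2^L$. Lemmas 6 and 7 with $\lambda=\sqrt{\log n}$ give $R^*(t)\lesssim t\sqrt{\log n}$.

Put $j=\lfloor L/4\rfloor$, $b=j/20$ and $s=\lfloor t/(2b)\rfloor$. Each of the $4^{L-3}$ copies of $D_3$ contains a vertex of degree two whose closed neighborhood lies in the interior of that copy. Choose $s$ such vertices in distinct copies. Let $f$ equal $b$ on them and zero elsewhere. Then $\mathrm{TV}(f)=2sb\le t$, and $3\|f\|=3b\sqrt s\le b\,2^{L-j}$ for large $L$. On the event of Lemma 8, the squared error is at least $sb^2$ for all $\beta\le b$.

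Now let $\beta>b$, write $\hat f=\hat f_\beta(y)$, and let $v$ be a chosen vertex with $\xi_v\le0$. If $\hat f_v$ exceeds the values at both neighbors, the optimality condition gives $\hat f_v=y_v-2\beta<0$. Hence either $\hat f_v\le b/2$, or some neighbor $v'$ has $\hat f_{v'}>b/2$. In both cases the squared error on the closed neighborhood of $v$ is at least $b^2/4$.

These neighborhoods are disjoint. With probability at least $\frac12$, at least $s/2$ of the chosen vertices have $\xi_v\le0$. So with probability at least $\frac14$, the squared error is at least $sb^2/8$ for all $\beta\ge0$ simultaneously. Thus
$$
\mathbb E\inf_\beta\|\hat f_\beta(y)-f\|^2\ge\frac{sb^2}{32}\gtrsim t\log n . \qquad ∎
$$

**Remark.** On $D_L$ we have $\Lambda_1\le\log n$ by Lemma 7. The last example therefore also shows that the bound of Theorem 3 is attained up to a constant factor.
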